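\documentclass[preprint]{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Nn}{\mathbf N}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Sb}{\mathcal S_\beta}
\newcommand{\He}{\mathsf H}
\newcommand{\cc}{\mathfrak c}
\newcommand{\1}{\mathbf 1}
\newcommand{\bb}{\bar\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Law}{Law}
\newdefinition{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\begin{document}
\begin{frontmatter}
\title{Sharp Thresholds for Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several Brownian martingales are observed without noise, each at about $n$ times of its own. We determine the largest $M$ for which these data can be turned into a sample that is indistinguishable, in total variation, from $M$ synchronous equidistant observations. If the spot covariance is H\"older continuous of order $\beta>1/2$, the threshold is $\kappa n$, with an exact constant $\kappa$. For $\beta<1/2$ it is $n^{2(1+\beta)/3}$. Rules that process each asset separately, as interpolation and refresh times do, lose a power of $n$. For two assets and $\beta\ge1/2$ their threshold is $n^{4/5}$ under periodic sampling and $(n^2\log n)^{2/5}$ under Poisson sampling. We also find it for every $\beta<1/2$. The error tends to zero below each threshold and to one above it. No separate rule yields a realized covariance matrix with mean squared error of order $1/n$.
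\end{abstract}

\begin{keyword}
non-synchronous observations \sep synchronization \sep Le Cam deficiency \sep Epps effect \sep rough volatility\\
\textit{MSC Classification:} 62B15 \sep 62M10 \sep 62G20\\
\textit{JEL Classification:} C14 \sep C32 \sep C58
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}

Most multivariate methods for high-frequency data are designed for synchronous observations, while assets trade at different times. It is therefore common to synchronize the data first, by previous ticks, refresh times or related devices \cite{zhang,bnhls,afx}. This distorts their law. The best-known symptom is the Epps effect \cite{epps}.

The Hayashi--Yoshida estimator \cite{hy,hy2} avoids the distortion for one parameter, the quadratic covariation. Bibinger \cite{bib} writes this estimator as a synchronized realized covolatility and splits its error into the error of an ideal synchronous sample and a term caused by asynchronicity. He proposes synchronization as a building block for further methods, and remarks that standard interpolation does not give a root-$n$ consistent estimator. The ideal sample in his decomposition is not observed. We ask whether such a sample can be produced. How many synchronous observations can be generated from asynchronous data, so faithfully that \emph{every} procedure for synchronous data remains valid?

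The answer depends on the H\"older exponent $\beta$ of the spot covariance, and on whether the new prices of one asset may depend on the observed prices of the others. With about $n$ observations per asset, the thresholds are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\beta<1/2$ & $\beta>1/2$\\ \hline
all rules, periodic or Poisson sampling & $n^{2(1+\beta)/3}$ & $\kappa n$\\
separate rules, periodic sampling & $n^{4(1+\beta)/(6+3\beta)}$ & $n^{4/5}$\\
separate rules, Poisson sampling & $(n^2\log n)^{2(1+\beta)/(6+3\beta)}$ & $(n^2\log n)^{2/5}$
\end{tabular}
\end{center}
The first row holds for any fixed number of assets, the other two for two assets. The constant $\kappa$ is a ratio of Fisher informations. For two uncorrelated assets it equals $1/2$ under the intermeshed sampling of \cite{bib}, and $\frac43(1-\log2)$ under Poisson sampling with intensity $n$. The impossibility statements cover nonlinear and randomized rules.

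The closest results without noise are parametric. Ogihara and Yoshida \cite{oy} analyse a quasi-likelihood for asynchronous diffusions, and Ogihara \cite{ogi} proves local asymptotic mixed normality. For two assets, the Fisher information that enters $\kappa$ is theirs. With microstructure noise, Le Cam approximations are given by Rei\ss{} \cite{reiss}, Bibinger et al.\ \cite{bhmr} and Holtz \cite{holtz}. There the noise dominates the fine structure of the observation times. A joint synchronization based on a low-rank structure of many assets is proposed in \cite{sync}. To our knowledge, neither the simulation of the full synchronous law nor the limits of separate rules have been treated before. The range $\beta<1/2$ contains It\^o and rough volatility, and it is the range in which the classical asymptotic equivalences break down \cite{bz}. As is usual for such comparisons, we take the volatility to be deterministic or exogenous. Drift, leverage, jumps and noise are not covered.

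Section~\ref{sec:2} recalls the tools that we use. Section~\ref{sec:3} defines synchronization rules, and Section~\ref{sec:4} states the three threshold theorems. Section~\ref{sec:5} treats Poisson sampling. Section~\ref{sec:6} finds the best rate of a realized covariance matrix after separate synchronization. The threshold theorems are proved in the appendices.

\section{Randomizations and the comparison of Gaussian laws}\label{sec:2}

We write $|\cdot|$ for the Euclidean or Frobenius norm and for the length of an interval, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The constants $c,C>0$ do not depend on $n$ and may change from line to line. Let $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ and $\He^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\TV\le\He$, both distances contract under Markov kernels, and $\He^2$ is subadditive over products.

For a symmetric matrix $D$ with $|D|\le1/2$, let $L_D$ be the density of $\Nn(0,\Id+D)$ relative to $\Nn(0,\Id)$, and let $S_D(x)=(x^\top Dx-\tr D)/2$. Under $\Nn(0,\Id)$ we have $\E L_D^2=\det(\Id-D^2)^{-1/2}$ and $\E L_DS_D=\E S_D^2=|D|^2/2$. Hence
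\begin{equation}\label{chi}
\E(L_D-1)^2\le C|D|^2,\qquad \E(L_D-1-S_D)^2\le C|D|^4 ,
\end{equation}
with an absolute constant $C$. In particular,
\begin{equation}\label{hel}
\He^2\big(\Nn(0,\Gamma),\Nn(0,\Gamma')\big)\le C\|\Gamma^{-1}\|^2\,|\Gamma-\Gamma'|^2 .
\end{equation}

For integrable random vectors, write $U\preceq V$ if $\E g(U)\le\E g(V)$ for all convex $g$. We use three classical results.

\begin{prop}\label{tools}
\begin{enumerate}
\item[(i)] \textup{(Strassen \cite{strassen})} If $U\preceq V$, there is a coupling with $\E[V\mid U]=U$.
\item[(ii)] \textup{(Nelson \cite{nelson})} If $(\xi,\zeta)$ is Gaussian and all canonical correlations between $\xi$ and $\zeta$ are at most $r$, then $\E F(\xi)G(\zeta)\le\|F(\xi)\|_{L^{1+r}}\|G(\zeta)\|_{L^{1+r}}$ for all $F,G\ge0$.
\item[(iii)] \textup{(H\'ajek--Le Cam, \cite[Theorem 3.11.5]{vw})} Let $(P_{n,\vartheta})_{\vartheta\in\R^p}$ be locally asymptotically normal with information matrix $\iota\Id$, where $\iota>0$. For all randomized estimators $\hat\vartheta_n$ and all $x,\varepsilon>0$ there is a finite set $F\subset\R^p$ with
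\[\limsup_n\min_{\vartheta\in F}P_{n,\vartheta}(|\hat\vartheta_n-\vartheta|^2\le x)\le\P(\chi_p^2\le\iota x)+\varepsilon .\]
\end{enumerate}
\end{prop}

Several ideas in the proofs have precedents. Localization by an independent pilot estimator follows \cite{nuss,gn}. In place of the Hungarian construction used there, we order the scores by $\preceq$, as in the local comparison of experiments \cite{torg}. Appendix~\ref{app:B} combines moment matching \cite{cailow} with a construction in the spirit of Bernoulli factories \cite{ko}. Separate synchronization is an instance of non-interactive simulation \cite{wit}, for which Kamath and Anantharam \cite{ka} use hypercontractivity to prove impossibility.

\section{Synchronization rules}\label{sec:3}

\begin{assump}\label{A1}
Let $B$ be a standard Brownian motion in $\R^d$, $d\ge2$, and $X_t=\int_0^t\Sigma_s^{1/2}\,dB_s$ for $t\in[0,1]$. The unknown function $\Sigma$ belongs to
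\[\Sb=\{\Sigma:[0,1]\to\K\ :\ |\Sigma_t-\Sigma_s|\le R|t-s|^\beta\text{ for all }s,t\}.\]
Here $0<\beta\le1$, $R>0$, and $\K$ is a compact convex set of positive definite matrices with non-empty interior.
\end{assump}

Each component $X^j$, called an asset, is observed at finitely many times that include $0$ and $1$. We call them its ticks. They depend on $n$ and are deterministic until Section~\ref{sec:5}. Let $P_\Sigma$ be the law of the data. Let $M=M_n\to\infty$ with $M=O(n)$, put $t_k=k/M$, and let $Q_\Sigma$ be the law of $(X_{t_k}-X_{t_{k-1}})_{k\le M}$.

\begin{defi}
A \emph{synchronization rule} is a Markov kernel $K$ from the data to $(\R^d)^M$. It may depend on all observation times, but not on $\Sigma$. It is \emph{separate} if it is a product of $d$ kernels, the $j$th of which maps the prices of asset $j$ to the $M$ new returns of asset $j$. We put
\[\delta_n=\inf_K\sup_{\Sigma\in\Sb}\TV(KP_\Sigma,Q_\Sigma),\]
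and define $\delta_n^{\rm sep}$ by restricting the infimum to separate rules.
\end{defi}

Thus $\delta_n$ is Le Cam's deficiency of the asynchronous experiment relative to the synchronous one. Previous-tick and linear interpolation are separate rules.

To describe the spacing near a point $t$, let $h_\ell(t)$ be the least $h\in\{1/n,2/n,\dots\}$ such that every subinterval of $[t-\ell h,t+\ell h]\cap[0,1]$ of length $h$ contains a tick of each asset.

\begin{assump}\label{A2}
\begin{enumerate}
\item[(i)] There are $O(n)$ ticks, and successive ticks of each asset are $O(n^{-1}\log n)$ apart.
\item[(ii)] For every fixed $\ell$, $\sum_{k=0}^M(nh_\ell(t_k))^3=O(M)$.
\item[(iii)] For at least $cM$ even $k\in(0,M)$, some asset has no tick within distance $c/n$ of $t_k$.
\end{enumerate}
\end{assump}

A tick interval is an interval between successive ticks of one asset. For a symmetric matrix function $F$, let $\Gamma(F)$ have the entries $(|I||J|)^{-1/2}\int_{I\cap J}F^{jl}_t\,dt$, where $I$ and $J$ run through the tick intervals of assets $j$ and $l$. The returns, divided by the square roots of their durations, have law $\Nn(0,\Gamma(\Sigma))$. The matrix $\Gamma(F)$ is a compression of multiplication by $F$ on $L^2([0,1];\R^d)$, so its spectrum lies between the extreme eigenvalues of $F$. By \eqref{hel} and Assumption~\ref{A2}(i), any two $\K$-valued functions satisfy
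\begin{equation}\label{freeze}
\He^2(P_\Sigma,P_{\Sigma'})+\He^2(Q_\Sigma,Q_{\Sigma'})\le Cn\sup_t|\Sigma_t-\Sigma'_t|^2 .
\end{equation}

Our joint rules use the following local measurements. Suppose that each asset has a tick in the first quarter and in the last quarter of an interval $A$. The \emph{probe} on $A$ is the vector $W$ whose $j$th entry is $|A|^{-1/2}$ times the increment of $X^j$ between its first and last tick in $A$. If $\Sigma$ is constant on $A$, then
\[W\sim\Nn(0,O\circ\Sigma),\]
where $O$ is a known Gram matrix with entries in $[1/2,1]$. By the Schur product theorem, these covariances are uniformly positive definite. The matrix $(W^jW^l/O^{jl})_{j,l}$ is unbiased for $\Sigma$, and its moments of each order are uniformly bounded. Probes on non-overlapping intervals are independent.

\begin{lem}\label{pilot}
Let $N\to\infty$, $u=N^{-1/(2\beta+1)}$ and $a<\beta/(2\beta+1)$. Consider non-overlapping probes such that every subinterval of $[0,1]$ of length $u$ contains at least $cNu$ of them. There is a $\K$-valued estimator $\hat\Sigma$, based on these probes and with finitely many possible outcomes, such that $\P(\sup_t|\hat\Sigma_t-\Sigma_t|>N^{-a})\to0$ uniformly over $\Sb$.
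\end{lem}
\begin{proof}
Divide $[0,1]$ into $\lfloor1/u\rfloor$ equal bins and average the above matrices within each bin. The bias is $O(u^\beta)$. The $q$th moment of the stochastic error is $O((Nu)^{-q/2})=O(u^{\beta q})$. Apply Markov's inequality with large $q$ and a union bound. Finally, project onto a finite $N^{-1}$-net of $\K$.
\end{proof}

\section{Asymptotic theory}\label{sec:4}

The variance in \cite{bib} is governed by quadratic covariations of times. Our thresholds depend on two other characteristics of the scheme.

For an interval $A$, let $\Gamma_A$ be the part of $\Gamma$ that belongs to the tick intervals inside $A$. For constant $\Sigma$, the Fisher informations of these returns and of one synchronous return are the quadratic forms
\[\I_A(\Sigma)[H]=\tfrac12\tr\big[(\Gamma_A(\Sigma)^{-1}\Gamma_A(H))^2\big],\qquad \J(\Sigma)[H]=\tfrac12\tr\big[(\Sigma^{-1}H)^2\big]\]
in the symmetric matrix $H$. Let $\I_A^+$ be the value of $\I_A$ after the endpoints of $A$ have been added as ticks of all assets. Then
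\begin{equation}\label{plus}
0\le\I_A^+(\Sigma)[H]-\I_A(\Sigma)[H]\le C|H|^2 .
\end{equation}
Indeed, $2\I_A(\Sigma)[H]$ is the squared Hilbert--Schmidt norm of multiplication by $\Sigma^{-1/2}H\Sigma^{-1/2}$, compressed to the span of the functions $\Sigma^{1/2}e_j\1_I$. Adding the endpoints enlarges this span by at most $2d$ dimensions.

\begin{assump}[\textbf{information rate}]\label{A3}
There are positive definite forms $\I(\Sigma)$, continuous in $\Sigma\in\K$, such that for every $\gamma\in(0,1)$ we have $\I_A(\Sigma)/(n|A|)\to\I(\Sigma)$, uniformly in $\Sigma\in\K$ and in intervals with $|A|\ge n^{\gamma-1}$.
\end{assump}

We define
\[\kappa(\Sigma)=\min_{H\ne0}\frac{\I(\Sigma)[H]}{\J(\Sigma)[H]},\qquad\kappa=\min_{\Sigma\in\K}\kappa(\Sigma).\]

\begin{defi}[\textbf{harmonic covariation of times}]
Let $d=2$. The ticks of both assets together cut $[0,1]$ into \emph{cells} $\cc$. A \emph{switch} is a cell whose endpoints lie in $(0,1)$ and belong to different assets. For an interval $A$ put
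\[\Lambda(A)=\sum_{\text{switches }\cc\subset A}|\cc|^{-1},\qquad\bar\Lambda(A)=\sum_{\text{cells }\cc\text{ meeting }A}|\cc|^{-1}.\]
\end{defi}

\begin{assump}\label{A4}
We have $d=2$, and no tick in $(0,1)$ belongs to both assets. There is $\omega=\omega_n\in[n^2,n^2\log n]$ such that, with $\bb=\min(\beta,1/2)$ and $w=\omega^{-1/(2+\bb)}$,
\begin{enumerate}
\item[(i)] $\Lambda(A)\ge c\,\omega w$ for all intervals $A\subset[0,1]$ of length $w$;
\item[(ii)] $\bar\Lambda([0,1])\le C\omega$;
\item[(iii)] $\bar\Lambda([t_k-w,t_k+w])\le C\omega w$ for at least $cM$ even $k\in(0,M)$.
\end{enumerate}
\end{assump}

The following three theorems are our main results.

\begin{theo}\label{T1}
Let $\beta>1/2$. Under Assumptions \ref{A1}, \ref{A2}(i) and \ref{A3},
\[\delta_n\to0\ \text{ if }\ \limsup M/n<\kappa,\qquad\delta_n\to1\ \text{ if }\ \liminf M/n>\kappa .\]
\end{theo}

\begin{theo}\label{T2}
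Let $\beta<1/2$ and $M^*=n^{2(1+\beta)/3}$. Under Assumptions \ref{A1} and \ref{A2},
\[\delta_n\to0\ \text{ if }\ M/M^*\to0,\qquad\delta_n\to1\ \text{ if }\ M/M^*\to\infty .\]
\end{theo}

\begin{theo}\label{T3}
Let $0<\beta\le1$ and $M^{\rm sep}=\omega^{2(1+\bb)/(6+3\bb)}$. Under Assumptions \ref{A1}, \ref{A2}(i) and \ref{A4},
\[\delta_n^{\rm sep}\to0\ \text{ if }\ M/M^{\rm sep}\to0,\qquad\delta_n^{\rm sep}\to1\ \text{ if }\ M/M^{\rm sep}\to\infty .\]
\end{theo}

The three obstructions are different. In Theorem~\ref{T1} the data run out of Fisher information. In Theorem~\ref{T2} the synchronous law depends on features of $\Sigma$ that the data do not identify. In Theorem~\ref{T3} the two series are not dependent enough, and separate rules fail even if $\Sigma$ is known.

The rule in Theorem~\ref{T3} is linear and explicit. The rule in Theorem~\ref{T1} comes from an existence theorem for couplings. At the boundary $\beta=1/2$, Theorems~\ref{T1} and~\ref{T2} show that $M\le n^{1-\varepsilon}$ is feasible for each $\varepsilon>0$ and that $M\ge(\kappa+\varepsilon)n$ is not. We do not resolve the range in between.

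\begin{cor}\label{transfer}
Let $\Sigma$ be a $\K$-valued process with $\beta$-H\"older paths, independent of $B$. Under the sampling assumptions of any of the three theorems, and for $M$ below its threshold, there is a rule with output $\tilde X$ such that
\[\TV\Big(\Law(\Sigma,\tilde X),\ \Law\big(\Sigma,(X_{t_k}-X_{t_{k-1}})_{k\le M}\big)\Big)\to0 .\]
\end{cor}
\begin{proof}
The rules constructed in the appendices do not depend on $R$. Condition on $\Sigma$ and use dominated convergence.
\end{proof}

Every estimator, test or confidence set for synchronous data therefore keeps its limit law, size, power or coverage when it is applied to $\tilde X$. If $\Sigma$ is in addition a continuous It\^o semimartingale with bounded coefficients, this holds with $M=\lfloor n^{1-\varepsilon}\rfloor$ for any $\varepsilon\in(0,1)$.

\medskip\noindent\textbf{Example.}
In a \emph{periodic scheme}, the ticks of asset $j$ in $(0,1)$ are the points of $(\mathcal T_j+\mathbb Z)/n$, for disjoint non-empty finite sets $\mathcal T_j\subset[0,1)$. Successive ticks of the pooled scheme are between $c/n$ and $1/n$ apart. Hence Assumption~\ref{A2} holds, and for $d=2$ so does Assumption~\ref{A4} with $\omega=n^2$. Assumption~\ref{A3} is checked in the proof of Proposition~\ref{pois}.

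Intermeshed sampling is the case $\mathcal T_1=\{0\}$, $\mathcal T_2=\{1/2\}$. Away from $0$ and $1$, the overlap matrix
\begin{equation}\label{G}
G=\big(|I\cap J|/\sqrt{|I||J|}\big)_{I,J}
\end{equation}
between the two assets is bidiagonal with entries $1/2$. Its singular values are asymptotically distributed as $s=\cos\varphi$, with $\varphi$ uniform on $(0,\pi/2)$. The singular vectors split the data into independent pairs, whose covariance is $\Sigma$ with the off-diagonal entry multiplied by $s$.

By scaling, let $\Sigma$ have unit variances and correlation $\rho$, and put $q=\sqrt{1-\rho^2}$. Let $H$ have diagonal entries $x+\rho y\pm z$ and off-diagonal entry $\rho x+y$. The information of one pair is
\[\frac12\sum_\pm\Big(x+y\,\frac{\rho\pm s}{1\pm\rho s}\Big)^2+\frac{z^2}{1-\rho^2s^2}.\]
The means of $(1+\rho\cos\varphi)^{-1}$ and $(1+\rho\cos\varphi)^{-2}$ over $(0,\pi)$ are $q^{-1}$ and $q^{-3}$. Setting $s=1$, or averaging over $s$, gives
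\[\J[H]=x^2+y^2+\frac{z^2}{q^2},\qquad\I[H]=x^2+\frac{2\rho xy+y^2}{1+q}+\frac{z^2}{q}.\]
The smallest ratio is
\[\kappa(\Sigma)=\frac{2q}{2+q+\sqrt{4-3q^2}} .\]
It lies between $0.46\,q$ and $q/2$. So $n$ intermeshed observations of each asset yield about $\frac n2\sqrt{1-\rho^2}$ synchronous ones.

\section{Independent Poisson sampling}\label{sec:5}

Let the ticks in $(0,1)$ be mutually independent Poisson processes with intensities $n/\theta_j$, independent of $X$. We define $\delta_n$ and $\delta_n^{\rm sep}$ conditionally on the ticks.

\begin{prop}\label{pois}
The conclusions of Theorems \ref{T1}--\ref{T3} hold in probability, with $d=2$ and $\omega=n^2\log n$ in Theorem~\ref{T3}. For diagonal $\Sigma$ we have $\kappa(\Sigma)=\min_{j<l}\kappa_{jl}$, where
\[\kappa_{jl}=\frac{2}{3\theta_j^2\theta_l^2}\Big(\theta_j\theta_l(\theta_j+\theta_l)-\theta_j^3\log\big(1+\tfrac{\theta_l}{\theta_j}\big)-\theta_l^3\log\big(1+\tfrac{\theta_j}{\theta_l}\big)\Big).\]
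For every $\Sigma$ we have $\kappa(\Sigma)\ge(\|\Sigma\|\,\|\Sigma^{-1}\|)^{-2}\min_{j<l}\kappa_{jl}$.
\end{prop}

\begin{proof}
The theorems hold along every sequence of schemes that satisfies the assumptions. It therefore suffices to verify the assumptions, with fixed constants and rates, on events of probability arbitrarily close to one.

\emph{Assumption \ref{A2}.} Part (i) is standard. Part (ii) follows from $\P(nh_\ell(t)>i)\le C\ell e^{-ci}$ and Markov's inequality. The first asset has a tick within distance $c/n$ of an interior grid point with probability at most $2c/\theta_1$. For small $c$, Markov's inequality gives (iii).

\emph{Assumption \ref{A3}.} Cut $[0,1]$ into blocks of length $L/n$, with $L$ a fixed integer. By independence and monotonicity of Fisher information, $\I_A$ lies between the sum of the forms $\I$ of the blocks inside $A$ and the sum of the forms $\I^+$ of the blocks meeting $A$.

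The forms $\I^+$ of the complete blocks are i.i.d., and their law does not depend on $n$. They and their derivatives in $\Sigma$ are bounded by a constant times one plus the number of ticks in the block. We use Chernoff's inequality, a union bound over the $O(n^2)$ runs of consecutive blocks, and a finite net of $\K$. It follows that their averages over runs of at least $n^\gamma/(2L)$ blocks converge uniformly to their mean $m_L(\Sigma)$. By \eqref{plus},
\[\I_A(\Sigma)/(n|A|)=m_L(\Sigma)/L+O(1/L)+o_\P(1)\]
uniformly. Hence $m_L/L$ is uniformly Cauchy, and its limit $\I$ is the required continuous rate. For a periodic scheme the same argument applies with identical blocks.

\emph{The constants.} We have $\I(\Id)[H]=\frac12\sum_jH_{jj}^2/\theta_j+\sum_{j<l}\kappa_{jl}H_{jl}^2$, where $\kappa_{jl}$ is the limit of $|G|^2/n$ for the overlap matrix of assets $j$ and $l$. By the ergodic theorem, $\kappa_{jl}=\E[|I\cap J|/(|I||J|)]$. Here $I$ and $J$ are the tick intervals that cover a fixed point, for stationary processes with intensities $p=1/\theta_j$ and $q=1/\theta_l$. Write $1/(|I||J|)=\iint e^{-x|I|-y|J|}\,dx\,dy$. The four recurrence times are independent and exponential, so
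\[\kappa_{jl}=\int_0^\infty\!\!\int_0^\infty\frac{2p^2q^2\,dx\,dy}{(p+x)^2(q+y)^2(p+q+x+y)}=2p^2q^2\int_0^{\theta_j}\!\!\int_0^{\theta_l}\frac{uv}{u+v}\,dv\,du .\]
This is the stated expression. Since $\|G\|\le1$, we have $\kappa_{jl}\le\min(p,q)$, which gives $\kappa(\Id)$. Diagonal matrices follow by scaling. The last claim follows from $\I(\Sigma)\ge\|\Sigma\|^{-2}\I(\Id)$ and $\J(\Sigma)\le\|\Sigma^{-1}\|^2\J(\Id)$. The first of these inequalities also shows that $\I$ is positive definite, here and for periodic schemes.

\emph{Assumption \ref{A4}.} With probability tending to one, no cell is shorter than $n^{-3}$. Consider the interior cells longer than $n^{-3}$ that start in a given interval of length $x$. The expected sum of their reciprocal lengths is at most $Cn^2x\int_{n^{-3}}^1g^{-1}\,dg\le C\omega x$. The two boundary cells contribute $O_\P(n)=o_\P(\omega w)$. Markov's inequality gives (ii) and (iii).

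For (i), choose $\gamma>0$ with $w\ge n^{\gamma-1}$. It suffices to treat the intervals of a grid with spacing $w/2$. Let $g=2^{-i}/n$ with $0\le i\le\frac\gamma2\log_2n$, and cut such an interval into pieces of length $g$. Independently, and with probability at least $c(ng)^2$, a piece contains exactly two ticks, one of the first asset in its first quarter and one of the second asset in its last quarter. These form a switch with length in $(g/2,g]$. The number of such pieces is binomial with mean at least $cn^2wg\ge cn^{\gamma/2}$. By Chernoff's inequality, with probability tending to one, every $i$ contributes at least $cn^2w$ to $\Lambda$ in every grid interval. Summing over $i$ gives (i).
\end{proof}

If all $\theta_j=1$, then $\kappa_{jl}=\frac43(1-\log2)\approx0.409$. Two assets have about $2n/3$ refresh times. The ideal sample of \cite{bib} is therefore larger than any synchronous equidistant sample that can be simulated near zero correlation. On the other hand, $d$ assets have only about $n/(1+\frac12+\dots+\frac1d)$ refresh times, while the lower bound for $\kappa(\Sigma)$ depends on $\Sigma$ only through its condition number.

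\section{Realized covolatility after separate synchronization}\label{sec:6}

We return to the remark on interpolation in \cite{bib}. Let $d=2$, and let $U$ and $V$ be vectors of any common length, computed from the prices of the first and of the second asset, respectively. Both may use all observation times. In this section they may also share an auxiliary random variable that is independent of the data. Their realized covariance matrix is
\[\hat C=\begin{pmatrix}|U|^2&U\cdot V\\ U\cdot V&|V|^2\end{pmatrix}.\]
This form covers interpolation on any grid, refresh times, realized kernels with positive semidefinite weights \cite{bnhls}, and the Fourier estimator of integrated covariance \cite{mm}.

\begin{theo}\label{T4}
Let Assumptions \ref{A1}, \ref{A2}(i) and \ref{A4}(i),(ii) hold, and let $\Id$ be an interior point of $\K$. Then for large $n$ every such $\hat C$ satisfies
\[\sup_{\Sigma\in\Sb}\E\Big|\hat C-\int_0^1\Sigma_t\,dt\Big|^2\ge c\,\omega^{-2/5}.\]
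For $\beta\ge1/2$ this order is attained by a linear rule.
\end{theo}

For $\beta\ge1/2$ the best rate is thus $n^{-2/5}$ for periodic schemes and $(n^2\log n)^{-1/5}$ for typical Poisson schemes. The synchronized Hayashi--Yoshida estimator of \cite{bib} has the form $U\cdot V$, but its $|U|^2$ and $|V|^2$ count some returns twice and do not both estimate the variances.

The proof, like that of Theorem~\ref{T3}, rests on a Poincar\'e inequality. Call $(f,g)$ a \emph{step pair} if $f$ is constant on the tick intervals of the first asset and $g$ on those of the second. The singular values $s_1\ge s_2\ge\dots$ of the matrix \eqref{G} are at most one. The non-zero ones are the positive eigenvalues of the form $2\int fg$ relative to $\int(f^2+g^2)$ on step pairs.

\begin{lem}\label{poinc}
Suppose that no tick in $(0,1)$ belongs to both assets.
\begin{enumerate}
\item[(i)] Let the interval $A$ be a union of cells. Any two values taken by $f$ or $g$ in the interior of $A$ differ by at most $\big(\sum_{\cc\subset A}|\cc|^{-1}\int_A(f-g)^2\big)^{1/2}$.
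\item[(ii)] Under Assumption \ref{A4}(ii), at most $C\omega^{2/5}$ of the $s_i$ exceed $1-\omega^{-1/5}/2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) At each tick, at most one of $f$ and $g$ jumps. So the segments between the values of $f$ and $g$ on two successive cells share an endpoint. The range of values is therefore at most $\sum_\cc|f-g|(\cc)$. Apply the Cauchy--Schwarz inequality.

(ii) Put $L=\omega^{2/5}$ and group the cells into pieces from left to right. Start each piece with one cell. Extend it as long as its length stays at most $1/L$ and the sum of its reciprocal cell lengths stays at most $\omega/L$. Each piece but the last violates one of these bounds when the next cell is added. Hence there are at most $CL$ pieces.

Require $f=g=0$ on the first cell of every piece. On this subspace of codimension at most $CL$, part (i) gives $\int(f^2+g^2)\le2\omega L^{-2}\int(f-g)^2$. Equivalently,
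\[2\int fg\le(1-\omega^{-1/5}/2)\int(f^2+g^2).\]
The claim follows from the min--max principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\Delta^2<\infty$ be the maximal risk. Consider constant matrices with unit variances and correlation either $0$ or a fixed small $\rho>0$. After orthogonal transformations within each asset, the data are independent standard Gaussian pairs $(x_i,y_i)$ with correlations $0$ or $\rho s_i$. If necessary, we pad the shorter series with independent variables and put $s_i=0$ there.

Given the auxiliary variable, expand $U$ and $V$ in the orthonormal Hermite polynomials of $x$ and of $y$. Let $u_\alpha$ and $v_\alpha$ be the coefficients, and put $m_\alpha=\E[u_\alpha\cdot v_\alpha]$. Then
\[\E_\rho[U\cdot V]=\sum_\alpha m_\alpha\prod_i(\rho s_i)^{\alpha_i},\qquad\sum_\alpha|m_\alpha|\le\tfrac12\E(|U|^2+|V|^2)\le1+\Delta .\]
At correlation zero, the variables $1$ and $x_iy_i$ are orthonormal. The coefficients of $U\cdot V$ on them are $m_0$ and $m_{e_i}$. Bessel's inequality gives $m_0^2+\sum_im_{e_i}^2\le\Delta^2$.

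Put $\varepsilon=\omega^{-1/5}/2$, so that $\rho\le1-\varepsilon$ for large $n$. By Lemma~\ref{poinc}, the weight of each $\alpha\ne0$ is at most $\rho(1-\varepsilon)$, except for at most $C\varepsilon^{-2}$ unit vectors, whose weights are at most $\rho$. The Cauchy--Schwarz inequality now yields
\[\rho-\Delta\le\E_\rho[U\cdot V]\le\Delta+\rho(1-\varepsilon)(1+\Delta)+\rho\varepsilon\cdot C\varepsilon^{-1}\Delta .\]
Thus $\Delta\ge c\varepsilon$.

For the upper bound, use the rule of Appendix~\ref{app:C1} with $M=\lfloor1/(6w)\rfloor$, where $w=\omega^{-2/5}$. By \eqref{coverr}, the bias of $\hat C$ is $O(Mw^{3/2})=O(\omega^{-1/5})$ and its variance is $O(1/M)$.
\end{proof}

\renewcommand{\appendixname}{}
\appendix

\section{Proof of Theorem \ref{T1}}\label{app:A}

\subsection{Comparison of scores}

The first lemma turns a strict inequality between Fisher informations into a kernel whose error is of second order in the parameter.

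\begin{lem}\label{comp}
Fix $p\in\mathbb N$ and $c,\varepsilon>0$. Let $D$ and $D'$ be linear maps from $\R^p$ into symmetric matrices of arbitrary sizes, with
\[\tfrac12|D(\vartheta)|^2=|\vartheta|^2,\qquad c|\vartheta|^2\le\tfrac12|D'(\vartheta)|^2\le(1-\varepsilon)|\vartheta|^2,\qquad\|D(\vartheta)\|+\|D'(\vartheta)\|\le\tau|\vartheta| .\]
Put $P_\vartheta=\Nn(0,\Id+D(\vartheta))$ and $Q_\vartheta=\Nn(0,\Id+D'(\vartheta))$. If $\tau\le\tau_0$, there is a kernel $K$ with
\[\He^2(KP_\vartheta,Q_\vartheta)\le C\big(|\vartheta|^4+\exp(-\tau^{-1/4}/2)\big)\qquad\text{for all }|\vartheta|\le1/4 .\]
The constants $\tau_0>0$ and $C$ depend only on $p,c,\varepsilon$.
\end{lem}

\begin{proof}
Define the scores $S(x),T(y)\in\R^p$ by $\vartheta\cdot S=S_{D(\vartheta)}$ and $\vartheta\cdot T=S_{D'(\vartheta)}$, where $x\sim P_0$ and $y\sim Q_0$. Then $S$ has covariance $\Id$. Write $T=AT^\circ$, where $T^\circ$ has covariance $\Id$ and $A$ is symmetric with $\|A\|^2\le1-\varepsilon$. Put $r=\tau^{-1/4}$. All $o(1)$ terms refer to $\tau\to0$ and are uniform in $D$ and $D'$.

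\emph{Step 1: a local limit theorem.} For complex $z$ with $|z|\le2r$,
\[k(z):=\log\E e^{z\cdot S}=\sum_{j\ge2}\frac{\tr D(z)^j}{2j}=\frac{z\cdot z}2+O(\tau^{1/4}).\]
Let $|s|\le r$ and $u\in\R^p$. Let $\lambda_i$ be the eigenvalues of $(\Id-D(s))^{-1/2}D(u)(\Id-D(s))^{-1/2}$. For small $\tau$ they satisfy $\sum\lambda_i^2\ge|u|^2$ and $|\lambda_i|\le2\tau|u|$. By concavity of the logarithm,
\[e^{-k(s)}\big|\E e^{(s+\mathrm iu)\cdot S}\big|=\prod_i(1+\lambda_i^2)^{-1/4}\le(1+4\tau^2|u|^2)^{-1/(16\tau^2)} .\]
The right side is integrable for small $\tau$ and decreases as $\tau$ decreases. So its integral over $|u|>r$ is $o(1)$. The density of $S$ at $s$ equals
\[(2\pi)^{-p}\int e^{-(s+\mathrm iu)\cdot s}\,\E e^{(s+\mathrm iu)\cdot S}\,du .\]
For $|u|\le r$ the integrand is $e^{-|s|^2/2-|u|^2/2}(1+o(1))$. Hence the density is $1+o(1)$ times the standard Gaussian density, uniformly on $|s|\le r$. The same holds for $T^\circ$, since standardizing changes $\tau$ only by a constant factor.

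\emph{Step 2: convex order.} We first note that, for $0<\eta<1$,
\begin{equation}\label{cx}
\E U=0,\quad\Law(U)\ge(1-\eta)\Law(V)\qquad\Longrightarrow\qquad(1-\eta)(V-\E V)\preceq U .
\end{equation}
Indeed, $\Law(U)=(1-\eta)\Law(V)+\eta\nu$, where $\nu$ has mean $m=-(1-\eta)\E V/\eta$. For convex $g$ this gives
\[\E g(U)\ge(1-\eta)\E g(V)+\eta g(m)\ge\E g\big((1-\eta)V+\eta m\big).\]

Let $Z$ be a standard Gaussian vector conditioned on the ball of radius $r$. Let $V$ be $T^\circ$ conditioned on the same ball, and put $T'=A(T^\circ-\E V)\1_{\{|T^\circ|\le r\}}$. By Step 1, there is $\eta=o(1)$ with $\Law(S)\ge(1-\eta)\Law(Z)$ and $\Law(Z)\ge(1-\eta)\Law(V)$. For small $\tau$,
\[T'\preceq A(V-\E V)\preceq(1-\eta)^{-1}AZ\preceq(1-\eta)Z\preceq S .\]
The first relation is Jensen's inequality, and the second and fourth follow from \eqref{cx}. For the third, the contraction $(1-\eta)^{-2}A$ is a convex combination of orthogonal matrices, and these preserve the law of $Z$.

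Since $k$ and its analogue for $T^\circ$ are bounded on bounded sets, $\E e^{|T^\circ|}\le C$. Together with $\E T^\circ=0$, this gives $\E|T-T'|^2\le Ce^{-r/2}$.

\emph{Step 3: the kernel.} Draw $y\sim Q_0$. Given $T'(y)$, draw $S$ according to Proposition~\ref{tools}(i). Given $S$, draw $x$ from its conditional law under $P_0$. Then $x\sim P_0$ and $\E[S(x)\mid y]=T'(y)$. Let $K$ be the conditional law of $y$ given $x$.

Relative to $Q_0$, the densities of $KP_\vartheta$ and $Q_\vartheta$ are $f=\E[L_{D(\vartheta)}(x)\mid y]$ and $g=L_{D'(\vartheta)}$. By \eqref{chi}, they are within $C|\vartheta|^2$ in $L^2(Q_0)$ of $1+\vartheta\cdot T'$ and $1+\vartheta\cdot T$, respectively. Hence
\[\E(f-g)^2\le C(|\vartheta|^4+e^{-r/2}).\]
Since $\E|T|^4\le C$, Markov's inequality also gives $Q_0(g<1/2)\le C|\vartheta|^4$. Now $(\sqrt f-\sqrt g)^2$ is at most $2(f-g)^2$ where $g\ge1/2$, and at most $|f-g|$ elsewhere. The Cauchy--Schwarz inequality finishes the proof.
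\end{proof}

\subsection{Below the threshold}

Choose $\varepsilon>0$ with $M\le(1-\varepsilon)^3\kappa n$ for large $n$. Synchronous returns can be summed, so we may replace $M$ by its largest multiple below this bound. Thus $M\asymp n$. Since $\beta>1/2$, we can choose $a$ and $\gamma$ with
\[\tfrac14<a<\tfrac{\beta}{2\beta+1},\qquad0<\gamma<\min(\tfrac12,4a-1),\qquad2\beta(1-\gamma)>1 .\]

Group the grid intervals into blocks $A$, each consisting of $m=m_A\asymp n^\gamma$ of them. Replace $\Sigma$ on $A$ by its value $\Sigma_A$ at the left endpoint. By \eqref{freeze}, this changes both experiments by $O(n^{1-2\beta(1-\gamma)})=o(1)$ in $\He^2$. We work in this model from now on.

Split each block into intervals $A'$ and $A''$ with $|A'|=(1-\varepsilon)|A|$. Fill the intervals $A''$ with probes of length $Cn^{-1}\log n$. Apply Lemma~\ref{pilot} with $N\asymp n/\log n$ and an exponent slightly larger than $a$. This gives estimators with $\max_A|\hat\Sigma_A-\Sigma_A|\le n^{-a}$, with probability tending to one uniformly in $\Sigma$. Condition on an outcome with this property. The returns inside the intervals $A'$ are independent of the estimators, and independent across blocks.

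By Assumption~\ref{A3}, for large $n$,
\[Cm\,\J(\hat\Sigma_A)\ge\I_{A'}(\hat\Sigma_A)\ge(1-\varepsilon)^2\,\frac{nm}M\,\kappa\,\J(\hat\Sigma_A)\ge\frac{m}{1-\varepsilon}\,\J(\hat\Sigma_A).\]
Standardize both the returns inside $A'$ and the $m$ synchronous returns on $A$ by their covariances under $\hat\Sigma_A$. Regard $\I_{A'}$ as a positive operator on symmetric matrices. Then Lemma~\ref{comp} applies with
\[p=d(d+1)/2,\qquad\vartheta=\I_{A'}(\hat\Sigma_A)^{1/2}(\Sigma_A-\hat\Sigma_A),\qquad\tau=Cm^{-1/2},\]
and $|\vartheta|^2\le Cmn^{-2a}\to0$. Use the resulting kernels independently on the blocks. The conditional squared Hellinger distance from the synchronous law is at most
\[C\sum_A\big(m^2n^{-4a}+e^{-cm^{1/8}}\big)\le Cn^{1+\gamma-4a}+o(1)\to0 .\]

\subsection{Above the threshold}

Pass to a subsequence with $M/n\to\lambda>\kappa$. By continuity, there are an interior point $\Sigma_0$ of $\K$ and a symmetric matrix $H$ with
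\[\iota_1:=\I(\Sigma_0)[H]<\lambda\J(\Sigma_0)[H]=:\iota_2 .\]
Let $\psi_1,\dots,\psi_p$ be smooth and orthonormal in $L^2[0,1]$. For each fixed $\vartheta\in\R^p$, the function $\Sigma_0+n^{-1/2}\sum_i\vartheta_i\psi_iH$ lies in $\Sb$ for large $n$. Add the multiples of $1/\lceil\sqrt n\rceil$ as ticks of all assets. This can only decrease $\delta_n$.

The data now consist of independent blocks. Replacing $\psi_i$ by a constant on each block changes $\Gamma(\psi_iH)$ by $O(n^{-1/2})$ in operator norm, and hence by $O(1)$ in Frobenius norm. By Assumption~\ref{A3} and \eqref{plus}, the information matrix for $\vartheta$ at zero tends to $\iota_1\Id$. In the synchronous experiment it tends to $\iota_2\Id$.

In either experiment the log-likelihood ratio has the form
\[\tfrac12\sum_i\Big(\frac{\lambda_i}{1+\lambda_i}z_i^2-\log(1+\lambda_i)\Big),\]
where the $z_i$ are independent standard Gaussian, $\max|\lambda_i|\to0$, and $\sum\lambda_i^2$ converges. Both experiments are therefore locally asymptotically normal. By Le Cam's third lemma, the synchronous score divided by $\iota_2$ is an estimator with limit law $\Nn(\vartheta,\Id/\iota_2)$ under each $\vartheta$.

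Apply this estimator to the output of an arbitrary rule. Proposition~\ref{tools}(iii), with $x=p/\iota$ and $\iota_1<\iota<\iota_2$, gives
\[\liminf\delta_n\ge\P(\chi_p^2\le p\iota_2/\iota)-\P(\chi_p^2\le p\iota_1/\iota).\]
The right side tends to one as $p\to\infty$.\hfill$\Box$

\section{Proof of Theorem \ref{T2}}\label{app:B}

For $\beta<1/2$ we cannot treat $\Sigma$ as piecewise constant. We keep the observed increments over most of each grid interval and cut out a short window at each end. The prices in a window are used to generate a replacement for the missing increment.

\subsection{Matching moments}

\begin{lem}\label{fill}
For every $p\in\mathbb N$ there are $\ell$ and $C$, depending only on $p$ and $\K$, with the following property. Let $\Sigma_0\in\K$, let $\tilde O$ be symmetric with entries in $[1,1+1/\ell]$, and let $O_1,\dots,O_\ell$ be Gram matrices with entries in $[1/2,1]$. Then $\tilde O\circ\Sigma\ge\Id/C$ for all $\Sigma\in\K$. Moreover, there is a kernel that turns independent $W_i\sim\Nn(0,O_i\circ\Sigma)$, $i\le\ell$, into a symmetric random vector $\xi$ with $|\xi|\le C$. For every $\Sigma\in\K$, the moments of $\xi$ up to order $p$ differ from those of $\Nn(0,\tilde O\circ\Sigma)$ by at most $C|\Sigma-\Sigma_0|^{p+1}$.
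\end{lem}

\begin{proof}
For all $\ell$ above some $\ell_0$, the matrices $\tilde O\circ\Sigma$ lie in one compact set of positive definite matrices. Let $m(y)=(y^\alpha)_{1\le|\alpha|\le p}$, and let $\mu(\Sigma)$ be the mean of $m$ under $\Nn(0,\tilde O\circ\Sigma)$. A non-zero, non-negative polynomial has positive mean under a non-degenerate Gaussian law. So $\mu(\Sigma)$ is interior to the convex hull of $m(\R^d)$. By compactness, there are a finite set $F\subset\R^d$ and $\eta>0$ such that the convex hull of $m(F)$ contains the $\eta$-ball around every such vector.

Put $\Delta=\Sigma-\Sigma_0$. It suffices to construct a statistic $\phi$ of a bounded number of probes with
\begin{equation}\label{phi}
|\phi|\le\eta,\qquad\E\phi=\mu(\Sigma)-\mu(\Sigma_0)+O(|\Delta|^{p+1}).
\end{equation}
Given $\phi$, we then draw $\xi$ from a law on $F$ with moment vector $\mu(\Sigma_0)+\phi$, and multiply it by a random sign. All bounds below are uniform in $\Sigma_0$, $\tilde O$ and the $O_i$. Note that the mean of a bounded statistic of a bounded number of probes has bounded derivatives of each order in $\Sigma\in\K$.

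We claim that for every $\eta'>0$ there is a statistic $U$ of a bounded number of probes with $|U|\le\eta'$ and $\E U=\Delta+O(|\Delta|^2)$. Let $V$ be the average of the unbiased estimators from $N$ probes, minus $\Sigma_0$. Then $\E V=\Delta$. Put $V'=V\1_{\{|V|\le\eta'/4\}}$. At $\Sigma_0$,
\[\E|V-V'|^2\le(4/\eta')^2\,\E|V|^4=O(N^{-2}),\]
and the score of the $N$ probes has $L^2$-norm $O(\sqrt N)$. Therefore $\Sigma\mapsto\E V'$ has value $O(N^{-1})$ and derivative $\Id+O(N^{-1/2})$ at $\Sigma_0$. Subtract this value from $V'$ and apply the inverse of the derivative. For a large fixed $N$, this proves the claim.

Start with $\phi=0$ and proceed by induction on $q=1,\dots,p$. Suppose that the error in \eqref{phi} is $O(|\Delta|^q)$. By Taylor's theorem, there is a $q$-linear map $\pi$ of bounded norm with
\[\mu(\Sigma)-\mu(\Sigma_0)-\E\phi=\pi(\Delta,\dots,\Delta)+O(|\Delta|^{q+1}).\]
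Add $\pi(U_1,\dots,U_q)$ to $\phi$, where the $U_i$ are statistics as in the claim, built from disjoint sets of unused probes. By independence, the error becomes $O(|\Delta|^{q+1})$. Choose $\eta'$ so small that the added term is bounded by $\eta/p$. After $p$ steps \eqref{phi} holds. Take for $\ell$ the larger of $\ell_0$ and the number of probes used.
\end{proof}

\begin{lem}\label{smooth}
Let $\zeta,\zeta'$ be symmetric random vectors in $\R^d$ with $(\E|\zeta|^j)^2+(\E|\zeta'|^j)^2\le C^jj!$ for all $j\ge1$. Suppose that their moments up to order $p$ differ by at most $\eta$. Let $Z\sim\Nn(0,\Gamma)$ be independent of them, with $\|\Gamma^{-1}\|\le C$. Then for all sufficiently small $v>0$,
\[\He^2\big(\Law(Z+\sqrt v\,\zeta),\Law(Z+\sqrt v\,\zeta')\big)\le C'(v^2\eta^2+v^{p+1}).\]
\end{lem}
\begin{proof}
After a linear transformation we may take $\Gamma=\Id$. The first law has density $f(z)=\E\exp(\sqrt v\,\zeta\cdot z-v|\zeta|^2/2)$ relative to $\Nn(0,\Id)$. Let $f'$ be the second density. By Jensen's inequality, both are at least $1/2$ for small $v$. So $\He^2$ is at most
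\[\E\big(f(Z)-f'(Z)\big)^2=\sum_{j\ge2}\frac{v^j}{j!}\big|\E\zeta^{\otimes j}-\E\zeta'^{\otimes j}\big|^2 .\]
The terms with $j\le p$ sum to $O(v^2\eta^2)$, and the others to $O(v^{p+1})$.
\end{proof}

\subsection{Below the threshold}

Let $M=o(M^*)$, so that $M/n\le n^{-(1-2\beta)/3}$ eventually. Fix $0<a<\beta/(2\beta+1)$ and choose $p$ with
\begin{equation}\label{choicep}
2a(p+1)>1,\qquad(p+1)(1-2\beta)/3>1 .
\end{equation}
Take $\ell$ from Lemma~\ref{fill} and put $u_k=4h_{4\ell+8}(t_k)$. Then $\max_ku_k=O(n^{-1}\log n)=o(1/M)$. On each side of $t_k$ inside $[0,1]$, place $\ell+1$ adjacent probes of length $u_k$, starting at $t_k$. We call their union a window. Reserve one probe of each window for the estimator $\hat\Sigma$ of Lemma~\ref{pilot}, with $N=M$. Condition on an outcome with $\sup_t|\hat\Sigma_t-\Sigma_t|\le M^{-a}$.

Consider $[t_{k-1},t_k]$. Let $s_j$ and $s_j'$ be the first and the last tick of asset $j$ between its two windows, and put $Z_k^j=X^j_{s_j'}-X^j_{s_j}$. The vectors $Z_k$ and all probes are independent. Moreover,
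\[\int_{t_{k-1}}^{t_k}\Sigma_t\,dt=\operatorname{Cov}(Z_k)+D+D',\qquad D^{jl}=\int_{t_{k-1}}^{s_j\vee s_l}\Sigma^{jl}_t\,dt,\quad D'^{jl}=\int_{s'_j\wedge s'_l}^{t_k}\Sigma^{jl}_t\,dt .\]
With $u=u_{k-1}$, we have $D=(\ell+1)u\,(\tilde O\circ\Sigma_{t_{k-1}}+O(u^\beta))$ for a known matrix $\tilde O$ with entries in $[1,1+1/\ell]$. In particular, $D$ is positive definite for large $n$.

Apply Lemma~\ref{fill} to the $\ell$ remaining probes of the left window, with $\Sigma_0=\hat\Sigma_{t_{k-1}}$, and call the result $\xi_k$. By \eqref{hel}, the law of these probes is within $O(u^\beta)$ in total variation of their law under the constant matrix $\Sigma_{t_{k-1}}$. Since $\xi_k$ is bounded, its moments up to order $p$ differ from those of $\Nn(0,D/((\ell+1)u))$ by $O(u^\beta+M^{-a(p+1)})$. Define $\xi_k'$ in the same way from the right window. The $k$th synchronized return is
\[Z_k+\sqrt{(\ell+1)u_{k-1}}\;\xi_k+\sqrt{(\ell+1)u_k}\;\xi_k' .\]

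These vectors are conditionally independent. If the last two terms were replaced by independent $\Nn(0,D)$ and $\Nn(0,D')$ vectors, their joint law would be exactly $Q_\Sigma$. Make the two replacements one after the other, and apply Lemma~\ref{smooth} with $Z=\sqrt MZ_k$ and $v=(\ell+1)Mu_{k-1}$ or $v=(\ell+1)Mu_k$. The total squared Hellinger distance is at most
\[C\sum_{k=0}^M\Big(M^2u_k^{2+2\beta}+M^{-2a(p+1)}+(Mu_k)^{p+1}\Big)\le CM^3n^{-2-2\beta}+o(1),\]
by Assumption~\ref{A2}(ii) and \eqref{choicep}. This tends to zero, uniformly over $\Sb$.

\subsection{Above the threshold}

Let $\mathcal G$ be the set of indices in Assumption~\ref{A2}(iii), and let $j(k)$ be the corresponding asset. Take $u=c/n$, with $c$ so small that $u<1/(2M)$ and asset $j(k)$ has no tick within distance $u$ of $t_k$. Let $\psi$ be odd, Lipschitz, supported in $[-1,1]$ and positive on $(-1,0)$. For an interior point $\Sigma_0$ of $\K$, put
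\[\Sigma_t^\vartheta=\Sigma_0+\vartheta u^\beta\sum_{k\in\mathcal G}\psi\Big(\frac{t-t_k}u\Big)e_{j(k)}e_{j(k)}^\top .\]
There is a fixed $\vartheta_0>0$ such that $\Sigma^\vartheta\in\Sb$ for $0\le\vartheta\le\vartheta_0$. Each bump changes one variance and integrates to zero within one tick interval of that asset. So the law of the data does not depend on $\vartheta$.

Now consider the synchronous returns of asset $j(k)$ over $[t_{k-1},t_k]$, $k\in\mathcal G$, standardized under $\Sigma_0$. The average of their squares has standard deviation $O(M^{-1/2})$. Its mean is affine in $\vartheta$, with slope at least $cMu^{1+\beta}$. If $M/M^*\to\infty$, then $M^{3/2}u^{1+\beta}\to\infty$. For any $L$ fixed values of $\vartheta$ there are therefore $L$ disjoint events whose probabilities under the respective synchronous laws tend to one. The output of any rule gives mass at most $1/L$ to one of them. Thus $\liminf\delta_n\ge1-1/L$ for every $L$.\hfill$\Box$

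\section{Proof of Theorem \ref{T3}}\label{app:C}

By the definition of $w$, we have $(\omega w)^{-1}=w^{1+\bb}$ and $M^{\rm sep}=w^{-2(1+\bb)/3}\le1/w$.

\subsection{Below the threshold}\label{app:C1}

Let $A$ be an interval of length $w$. Give each switch $\cc\subset A$ the weight $x_\cc=1/(|\cc|\Lambda(A))$. Let $f_A$ start at zero and jump by $x_\cc$ at that endpoint of $\cc$ which belongs to the first asset. Define $g_A$ in the same way for the second asset. This step pair rises from $0$ to $1$ within $A$. The difference $f_A-g_A$ equals $\pm x_\cc$ on each switch $\cc\subset A$ and vanishes elsewhere, so
\begin{equation}\label{ramp}
\int(f_A-g_A)^2=1/\Lambda(A)\le Cw^{1+\bb}.
\end{equation}

Suppose that $6w\le1/M$. Let $A_1,A_2,A_3$ be the first three intervals of length $w$ in $[t_{k-1},t_k]$, and let $A$ be their union. For $z\in[1,2]$, put
\[f_z=z(f_{A_1}-f_{A_3})+f_{A_3},\]
and define $g_z$ likewise. The function $z\mapsto\int_Af_z^2$ is at most $3w$ at $z=1$ and at least $4w$ at $z=2$, and its derivative is at least $2w$. The same holds for $g_z$. Choose $z$ and $z'$ with $\int_Af_z^2=\int_Ag_{z'}^2=3w$.

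By \eqref{ramp} and the Cauchy--Schwarz inequality, $|\int_A(f_z^2-g_z^2)|\le Cw^{1+\bb/2}$. Hence $|z-z'|\le Cw^{\bb/2}$. The functions $f=f_z$ and $g=g_{z'}$ therefore satisfy
\[\int_A(f^2-1)=\int_A(g^2-1)=0,\qquad\int_A(fg-1)=-\frac12\int_A(f-g)^2=O(w^{1+\bb}).\]

Make the mirror construction at $t_k$ and put $f=g=1$ in between. This gives a bounded step pair supported in $[t_{k-1},t_k]$. The $k$th synchronized return is $\tilde X_k=(\int f\,dX^1,\int g\,dX^2)$. The rule is separate, and the $\tilde X_k$ are independent centred Gaussian vectors. On each end zone $\Sigma$ varies by $O(w^{\bb})$, so
\begin{equation}\label{coverr}
\Big|\operatorname{Cov}(\tilde X_k)-\int_{t_{k-1}}^{t_k}\Sigma_t\,dt\Big|\le Cw^{1+\bb}.
\end{equation}
If $M=o(M^{\rm sep})$, then $6w\le1/M$ eventually. By \eqref{hel}, the squared Hellinger distance from $Q_\Sigma$ is at most $CM^3w^{2+2\bb}=C(M/M^{\rm sep})^3\to0$.

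\subsection{Separate rules cannot increase correlation}

\begin{lem}\label{hyper}
Let $(\xi,\zeta)$ be Gaussian with all canonical correlations at most $r$. Let $U,V\in\R^m$ be generated from $\xi$ and $\zeta$ by a product of two kernels. Let $Q$ be the law of $m$ independent standard Gaussian pairs with correlation $r+\varepsilon\le1$, where $\varepsilon>0$ and $m\varepsilon^2\ge1$. Then there is a set $\mathcal E$ with
\[Q(\mathcal E)\ge1-C/(m\varepsilon^2),\qquad\P((U,V)\in\mathcal E)\le Ce^{-cm\varepsilon^2}.\]
The constants are absolute.
\end{lem}

\begin{proof}
Put $L=m\varepsilon^2$. By the Lebesgue decomposition and Markov's inequality, there is a set $\mathcal A$ of standard Gaussian measure at least $1-1/L$ on which $\Law(U)\le L\,\Nn(0,\Id)$. Let $\mathcal B$ be such a set for $V$. For $y\in\R^m$, Jensen's inequality shows that $F(\xi)=\E[\1_{\mathcal A}(U)e^{y\cdot U}\mid\xi]$ has $L^{1+r}$-norm at most $Le^{(1+r)|y|^2/2}$. The same holds for $V$. With $Z=(U+V)/\sqrt{2(1+r)}$, Proposition~\ref{tools}(ii) gives
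\[\E\big[\1_{\mathcal A}(U)\1_{\mathcal B}(V)e^{y\cdot Z}\big]\le L^2e^{|y|^2/2}.\]
Integrating over $y\sim\Nn(0,\lambda\Id)$ with $0<\lambda<1$, we obtain
\[\E\big[\1_{\mathcal A}(U)\1_{\mathcal B}(V)e^{\lambda|Z|^2/2}\big]\le L^2(1-\lambda)^{-m/2}.\]

Put $x=\varepsilon/4$, and let $\mathcal E$ be the event $\{U\in\mathcal A,\ V\in\mathcal B,\ |Z|^2\ge m(1+x)\}$. Markov's inequality with $\lambda=x/(1+x)$ bounds its probability by
\[L^2\exp\big(-\tfrac m2(x-\log(1+x))\big)\le Ce^{-cm\varepsilon^2}.\]
Under $Q$, the variable $|Z|^2$ is distributed as $(1+\varepsilon/(1+r))\chi_m^2$, and $\varepsilon/(1+r)\ge2x$. Chebyshev's inequality gives the bound for $Q(\mathcal E)$.
\end{proof}

\subsection{Above the threshold}

Rescaling an asset or changing its sign is a separate operation. We may therefore assume that a matrix with unit variances and correlation $\rho\in(0,1)$ is interior to $\K$. Let $M/M^{\rm sep}\to\infty$. By passing to subsequences, it suffices to treat two cases.

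\emph{Case 1: $M/\omega^{2/5}\to\infty$.} Let $\Sigma$ be this constant matrix. The canonical correlations of the data are $\rho s_i$. Put $\varepsilon=\rho\omega^{-1/5}/2$. In canonical coordinates, define a law $P'$ by lowering every correlation above $\rho-\varepsilon$ to $\rho-\varepsilon$. By Lemma~\ref{poinc}(ii), at most $C\varepsilon^{-2}$ independent pairs are affected, each by at most $\varepsilon$. So \eqref{chi} gives
\[\int(dP_\Sigma/dP')^2\,dP'\le(1+C\varepsilon^2)^{C\varepsilon^{-2}}\le C .\]
For a separate rule $K$, apply Lemma~\ref{hyper} to $P'$ with $r=\rho-\varepsilon$ and $m=M$. Since $M\varepsilon^2\to\infty$, we have $Q_\Sigma(\mathcal E)\to1$. By the Cauchy--Schwarz inequality, $KP_\Sigma(\mathcal E)\le C\,KP'(\mathcal E)^{1/2}\to0$, uniformly in $K$.

\emph{Case 2: $M=O(\omega^{2/5})$.} Then $\beta<1/2$ and $Mw\to0$. We raise the mean correlation on many grid intervals while keeping all canonical correlations of the data at most $\rho$.

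Let $\mathcal G$ be the set of indices in Assumption~\ref{A4}(iii). Let $\psi$ be Lipschitz and supported in $[-1,1]$, with $\int_{-1}^0\psi=1$ and $\int_{-1}^1\psi=-1$. Keep unit variances and take the correlation $\rho+v(t)$, where
\[v(t)=\vartheta w^\beta\sum_{k\in\mathcal G}\psi\Big(\frac{t-t_k}w\Big).\]
For a small fixed $\vartheta>0$, this defines an element of $\Sb$, and $\rho+v\ge\rho/2$. Since $2fg=f^2+g^2-(f-g)^2$, every step pair with $\int f^2=\int g^2=1$ satisfies
\begin{equation}\label{hardy}
\int(\rho+v)fg\le\rho+\frac12\int v(f^2+g^2)-\frac\rho4\int(f-g)^2 .
\end{equation}

For $k\in\mathcal G$, let $A_k$ be the union of the cells that meet $[t_k-w,t_k+w]$. These intervals are disjoint for large $n$. Let $x$ be a value of $f$ in the interior of $A_k$, and let $y$ be the diameter of the set of values of $f$ and $g$ there. Lemma~\ref{poinc}(i) gives $y^2\le C\omega w\int_{A_k}(f-g)^2$. Using $\int\psi=-1$ and $\omega w^{2+\beta}=1$, we find
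\[\frac12\int_{A_k}v(f^2+g^2)\le\vartheta w^{1+\beta}\big(-x^2+C|x|y+Cy^2\big)\le C\vartheta w^{1+\beta}y^2\le C\vartheta\int_{A_k}(f-g)^2 .\]
For small $\vartheta$, the right side of \eqref{hardy} is therefore at most $\rho$. So all canonical correlations between the two observed series are at most $\rho$.

The standardized synchronous returns over $[t_{k-1},t_k]$, $k\in\mathcal G$, are $m\ge cM$ independent pairs. As the indices are even, each of these intervals meets only the left half of one bump. The pairs thus have correlation $\rho+\varepsilon$ with $\varepsilon=\vartheta Mw^{1+\beta}$. Finally,
\[m\varepsilon^2\ge cM^3w^{2+2\beta}=c\,(M/M^{\rm sep})^3\to\infty .\]
Lemma~\ref{hyper}, applied to these coordinates of the output, gives $\delta_n^{\rm sep}\to1$.\hfill$\Box$

\end{document}
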